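\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Positivity Is Undecidable for Second-Order P-finite Recurrences with One Real Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For large classes of linear recurrences with polynomial coefficients, contracted cones decide the positivity of a solution with generic initial conditions. Inequalities between special functions usually involve a real parameter as well, and one would like these algorithms to treat all its values at once.

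We prove that this problem is undecidable for recurrences of order~2 whose coefficients are polynomials in the index and in one parameter $x\in[0,1]$. At order~1 it is decidable. The recurrences that we construct meet the hypotheses of the known decidability theorems for each value of $x$, though not uniformly near $x=0$. The answer is the same for all nonzero non-negative initial conditions, so that excluding exceptional ones does not help.

The problem is also undecidable, at a large fixed order, when the coefficients do not depend on the index, all eigenvalues are simple, and the dominant eigenvalue is unique except at $x=0$.

As an application, no algorithm decides whether Tur\'an's inequality holds throughout a given one-parameter rational deformation of the recurrence of the Legendre polynomials.
\end{abstract}

\section{Introduction}
A \emph{P-finite family} of \emph{order} $d$ is a sequence $(u_n(x))_{n\in\N}$ of functions of a real parameter $x\in[0,1]$ such that
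\begin{equation}\label{rec}
p_d(n,x)u_{n+d}=p_{d-1}(n,x)u_{n+d-1}+\dots+p_0(n,x)u_n,\qquad n\in\N,
\end{equation}
with $p_i\in\Q[n,x]$. The family is \emph{C-finite} if the $p_i$ do not involve $n$. We always assume that $p_d$ has no zero in $\N\times[0,1]$. A sequence is called \emph{positive} if none of its terms is negative. The \emph{Parametric Positivity Problem} asks, given the $p_i$ and $u_0,\dots,u_{d-1}\in\Q[x]$, whether $(u_n(x))_n$ is positive for every $x\in[0,1]$.

The standard example is Tur\'an's inequality for the Legendre polynomials,
\[P_n(x)^2-P_{n-1}(x)P_{n+1}(x)\ge0,\qquad n\ge1,\quad -1\le x\le1.\]
Gerhold and Kauers proved it by computer, with a procedure that is not guaranteed to terminate on other inputs \cite{GK05,GK06}. Ibrahim \cite{Ibr25} proves it at $x=1/2$ with a sequence of cones, by a method for which termination conditions are known. That article observes that the index from which the induction works tends to infinity as $x\to\pm1$, and it sets as a goal the extension of the method to real parameters. Our subject is how far such an extension can go.

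\medskip
\textbf{Decidability:} Without a parameter, the known results are on the decidable side. For C-finite sequences, positivity is decidable up to order~5 \cite{OW14}. Two recent preprints, which rely on newly announced Diophantine estimates, obtain decidability at any order when all eigenvalues are simple \cite{HJ26,Sko26}.

For P-finite sequences, the general theorems exclude some exceptional initial conditions. Kauers and Pillwein \cite{KP10} treated order~2, and part of order~3, when the dominant eigenvalue is unique and simple. Ibrahim and Salvy \cite{IS24a,IS24b} removed the bound on the order. Ibrahim \cite{Ibr25} allowed several simple dominant eigenvalues under an asymptotic gap condition, and Hagihara \cite{Hag26} covered a class of order~3 with a multiple dominant eigenvalue. At order~2, essentially no condition on the recurrence remains, and only the exceptional initial conditions are unresolved \cite{Ken21,NOW21,HK25}.

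\medskip
\textbf{Previous works:} Less is known in the presence of parameters. For linear systems with constant coefficients and one real parameter, point-to-point reachability is decidable \cite{Bai21}. Positivity is undecidable for C-finite sequences of multivariate polynomials, when it is understood coefficient by coefficient \cite{DGKN24}, and for nonlinear polynomial recurrences \cite{Moo26}. Neither result applies to \eqref{rec}.

The closest in method is the theorem of Richardson \cite{Ric68}, refined by Laczkovich \cite{Lac03}, that inequalities between elementary functions of one variable are undecidable. We borrow from it the plan of coding the unknowns of a Diophantine equation by one real number, and of penalizing the numbers that code nothing. The nested sines used there are not available to us. Our coding is instead a real version of the classical pairing of integers by the excess over a square \cite{Rob47}. The main point is that a recurrence of order~2 can decode it.

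\medskip
\textbf{Contribution:} Theorem~\ref{thm:two} shows that the Parametric Positivity Problem is undecidable at order~2, which is the least possible order. For each $x$, the recurrences involved satisfy the hypotheses of \cite{IS24b}, with eigenvalues $2$ and $-1$; a variant with eigenvalues $\pm1$ satisfies those of \cite{Ibr25}. The convergence of their coefficients as $n\to\infty$ is not uniform near $x=0$. The answer does not depend on the nonzero non-negative initial conditions. Thus even decidability for generic initial conditions is lost when one parameter is added (Corollary~\ref{cor:generic}).

Theorem~\ref{thm:const} gives undecidability, at a large fixed order, for C-finite families with simple eigenvalues that have several dominant eigenvalues at $x=0$ only. Theorem~\ref{thm:turan} shows that Tur\'an's inequality is undecidable for one-parameter deformations of the Legendre polynomials. In all three constructions, the polynomials have very large degrees. We make no claim on the problem without a parameter.

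\medskip
Section~\ref{sec:cones} gives the definitions and two decidable cases. The coding is described in Section~\ref{sec:code}, and it is decoded by a sum of rational functions in Section~\ref{sec:sums}. The three theorems are stated and proved in Sections~\ref{sec:two}, \ref{sec:const} and~\ref{sec:turan}.

\section{Contracted Cones for Families of Recurrences}\label{sec:cones}
\subsection{Vector Form}
With $U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T}$, the recurrence \eqref{rec} reads $U_{n+1}=A(n,x)U_n$ for a companion matrix $A(n,x)$. We write $\|\cdot\|$ for the maximum norm. The following notions refer to a fixed $x$.

\begin{definition}
The recurrence is of \emph{Poincar\'e type} if $A(n,x)$ has a finite limit $A(x)$ as $n\to\infty$. Its \emph{eigenvalues} are those of $A(x)$, and the ones of largest modulus are \emph{dominant}. We call $U_0$ \emph{generic} if $U_n/\|U_n\|$ tends to an eigenvector of $A(x)$ that has strictly positive entries and belongs to a dominant eigenvalue.
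\end{definition}

\begin{definition}
A recurrence of Poincar\'e type with simple eigenvalues satisfies the \emph{gap condition} if the eigenvalues $\lambda_{i,n}$ of $A(n,x)$ can be numbered so that they converge, $\lambda_{1,n}>|\lambda_{i,n}|$ for $i>1$ and large $n$, and
\[\max_i|\lambda_{i,n+1}-\lambda_{i,n}|=o\Bigl(\lambda_{1,n}-\max_{i>1}|\lambda_{i,n}|\Bigr).\]
\end{definition}

For a fixed rational $x$ with $0\notin p_0(\N,x)$ and generic initial conditions, positivity is decidable if the dominant eigenvalue is unique and simple \cite[Thm.~1]{IS24b}, or if the gap condition holds \cite[Thm.~3 and Prop.~4]{Ibr25}.

\subsection{Two Decidable Cases}
The next proposition marks the limits of our negative results. Its second part is the method of \cite{IS24b} combined with compactness.

\begin{proposition}\label{pro:dec}
The Parametric Positivity Problem is decidable in each of the following cases.
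\begin{enumerate}
\item The order is $1$.
\item The degree of $p_d$ in $n$ is maximal among the $p_i$ and its leading coefficient in $n$ has no zero in $[0,1]$; moreover, for every $x\in[0,1]$, the dominant eigenvalue is unique and simple and $U_0(x)$ is generic.
\end{enumerate}
\end{proposition}
\begin{proof}
1. We may assume $u_0\ne0$ in $\Q[x]$. Let $n_0\in\N\cup\{\infty\}$ be the least $n$ for which $p_0(n,\cdot)$ is the zero polynomial. Then $u_n$ is a nonzero rational function for $n\le n_0$, and is zero afterwards. By continuity, the family is positive exactly when $u_0\ge0$ on $[0,1]$ and $p_0(n,\cdot)p_1(n,\cdot)\ge0$ on $[0,1]$ for all $n<n_0$. Quantifier elimination gives the set of real $n$ where the last inequality fails as a finite union of points and intervals. One can test whether it contains an integer in $[0,n_0)$.

2. Fix $x_0$ and let $V=\lim U_n(x_0)/\|U_n(x_0)\|$. Vandergraft's construction \cite{Van68}, as used in \cite{IS24b,Ibr25}, gives a closed convex cone $K\subset\R^d_{\ge0}$ whose interior contains $V$ and $A(x_0)(K\setminus\{0\})$. After shrinking $K$ slightly, we may assume that it is generated by finitely many rational vectors. The matrix $A(n,x)$ is a continuous function of $(1/n,x)$ at $(0,x_0)$. Hence there are an integer $N$ and an interval $I$ with rational endpoints, which is a neighborhood of $x_0$ in $[0,1]$, such that
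\[U_N(x)\in K,\qquad A(n,x)K\subset K\qquad\text{for all $x\in I$ and all real $n\ge N$.}\]
This property of $(I,K,N)$ is decidable by quantifier elimination. By compactness, an enumeration of such triples eventually produces intervals that cover $[0,1]$. It then remains to check the sign of finitely many rational functions $u_n(x)$.
\end{proof}

\subsection{Hilbert's Tenth Problem}
We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form \cite{Mat93}: there are integers $s,\delta\ge1$ such that no algorithm decides whether a polynomial $D\in\Z[y_1,\dots,y_s]$ of degree at most $\delta$ has a zero in $\Z^s$. We say that $D$ is \emph{solvable} if it has one. Replacing $D$ by $\prod_{a\in\{0,1\}^s}D(y+a)$ and $\delta$ by $2^s\delta$, we assume from now on that \emph{a solvable $D$ has a zero with even coordinates}.

\paragraph{Conventions.}
The constructions use a large real parameter $t\ge t_0$. At the end we put $t=t_0/x$, so that $x=0$ corresponds to $t=\infty$. The integer $t_0\ge2$ is increased finitely many times along the proofs. The constants in $O(\cdot)$ depend only on $D$, unless $t$ is said to be fixed. They come from explicit estimates on polynomials and elementary functions, so that they and $t_0$ are computable from $D$. Limits along the set $\mathcal T$ introduced below are never used to choose $t_0$.

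A function in $\Q(n,t)$ is \emph{regular} if, after the substitution $t=t_0/x$, it is a quotient of polynomials whose denominator is strictly positive on $\R_{\ge0}\times[0,1]$ and has a leading coefficient in $n$ with no zero in $(0,1]$. Regularity is preserved by sums, products and the shift $n\mapsto n+1$. It is also preserved by division by a regular function that is at least~$1$ and has a finite limit as $n\to\infty$ for each $t$.

\section{Integer Vectors Coded by a Real Number}\label{sec:code}
We begin with a numerical case. To code the vector $(2,-4)$, take
\[k_1=100,\qquad k_2=k_1^2+2,\qquad k_3=k_2^2-4,\]
and extract square roots, starting from $T_3=k_3$:
\[T_2=\sqrt{T_3}\approx10001.9998,\qquad T_1=\sqrt{T_2}\approx100.0099985.\]
Each $T_j$ is close to $k_j$, and the differences give back the vector:
\[2T_1(T_1-k_1)\approx1.9999,\qquad 2T_2(T_2-k_2)\approx-4.0000.\]
Conversely, for any large real $T_1$, quantities of this form are close to integers as soon as they are all of moderate size. No separate test of integrality is needed.

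In general, write $\langle a\rangle\in[-\frac12,\frac12)$ for the difference between a real number $a$ and its nearest integer. Let $e=\delta+2$ and, for $1\le j\le s+1$,
\[T_j=t^{e2^{j-1}},\qquad \eps_j=\langle T_j\rangle,\qquad z_j(t)=2T_j\eps_j .\]
For $\zeta\in\R^{s+1}$, define
\[\Phi(t,\zeta)=D(\zeta_1,\dots,\zeta_s)^2+t^{-2}(\zeta_1^2+\dots+\zeta_{s+1}^2).\]

\begin{proposition}\label{pro:code}
\begin{enumerate}
\item If $D$ is not solvable, then $\Phi(t,\zeta)\ge\frac12$ whenever $t\ge t_0$ and $\|\zeta-z(t)\|\le t^{-\delta}$.
\item If $D$ is solvable, there are a zero $y$ of $D$ and an unbounded set $\mathcal T\subset\R_{>0}$ such that $z(t)\to(y,0)$ as $t\to\infty$ in $\mathcal T$. For $t\in\mathcal T$, the number $T_{s+1}$ is an integer and the nearest integer to each $T_j$ is even.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Suppose that $\Phi(t,\zeta)<\frac12$. Then $\|\zeta\|<t$, so $\|z(t)\|\le2t$ and $|\eps_j|\le t/T_j$. The numbers $k_j=T_j-\eps_j$ are integers. Since $T_{j+1}=T_j^2$, the integers $y_j=k_{j+1}-k_j^2$ satisfy
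\[y_j=z_j(t)-\eps_j^2-\eps_{j+1},\qquad 1\le j\le s.\]
Thus $|y_j-\zeta_j|\le t^{-\delta}+2t^{2-2e}=O(t^{-\delta})$. The derivatives of $D$ are $O(t^{\delta-1})$ between these two points, so $|D(y)|\le2^{-1/2}+O(1/t)<1$. Hence $D(y)=0$, a contradiction.

2. Let $y$ be a zero with even coordinates. For a large even integer $k_1$, set $k_{j+1}=k_j^2+y_j$ and define $t$ by $T_{s+1}=k_{s+1}$. These numbers $t$ form $\mathcal T$, and all the $k_j$ are even. Let $k_1\to\infty$. If $T_{j+1}-k_{j+1}\to0$, then
\[T_j^2-k_j^2=y_j+(T_{j+1}-k_{j+1})\to y_j,\]
and therefore $T_j-k_j\to0$. By descending induction this holds for all $j$. So $\eps_j=T_j-k_j$ for large $k_1$, and $z_j(t)=T_j^2-k_j^2+\eps_j^2\to y_j$ for $j\le s$, while $z_{s+1}(t)=0$.
\end{proof}

\section{Sums of Rational Functions}\label{sec:sums}
Consider a rational function of $k$ with a narrow peak at a real point $g$. Its sum over $k\in\N$ is essentially its value at the nearest integer, which is a function of $\langle g\rangle$. Several peaks give a sum of such functions of one variable each. This suffices to evaluate $\Phi$, because every polynomial is a linear combination of powers of linear forms, and $\langle\cdot\rangle$ is additive as long as its values are small.

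\begin{proposition}\label{pro:sum}
From $D$ one can compute integers $m\ge1$ and $G\ge2m$, and a regular function $r(k,t)$ that vanishes at $t=\infty$, with the following properties. For $t\ge t_0$ and $k\in\N$, write $r_k=r(k,t)$ and $S=\sum_{k\ge0}r_k$.
\begin{enumerate}
\item $0\le r_k\le\frac12$ and $S\le2$.
\item $r_k=O\bigl(t^{-2m}(k+1)^{-2}\bigr)$ for $k<t^2$ and for $k>t^G/2$.
\item If $D$ is not solvable, then $S\le1-t^{-m}$ for all $t\ge t_0$.
\item If $D$ is solvable, there are arbitrarily large $t$ such that $t^G$ is an even integer and
\[S\ge\sum_{k\ge0}(-1)^kr_k\ge1+t^{-m}.\]
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: Linear forms.}
The function $F(t,X)=\Phi\bigl(t,(2T_jX_j)_j\bigr)$ is a polynomial in $t,X_1,\dots,X_{s+1}$. Apply to its monomials the polarization identity
\[i!\,X_{j_1}\cdots X_{j_i}=\sum_{I\subset\{1,\dots,i\}}(-1)^{i-|I|}\Bigl(\sum_{a\in I}X_{j_a}\Bigr)^i .\]
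This gives a decomposition
\begin{equation}\label{eq:waring}
F(t,X)=\sum_{\ell\in\Lambda}h_\ell(t,\ell(X)),\qquad h_\ell\in\Q[t,z],
\end{equation}
where $\Lambda$ is a finite set of nonzero linear forms with coefficients in $\N$. Allowing some $h_\ell$ to be zero, we assume that $\Lambda$ contains $X_1,\dots,X_{s+1}$ and has $\nu\ge3$ elements.

\emph{Step 2: The function $r$.}
Let $E\ge1$ be an integer larger than the total degrees of the $h_\ell$. Define
\[B(z)=\frac1{1+(tz)^{2E+2}},\qquad \psi_\ell(z)=\bigl(t^E(1+z^{2E})-h_\ell(t,z)\bigr)B(z),\]
\[r(k,t)=\frac1{\nu t^E-\frac14}\sum_{\ell\in\Lambda}\psi_\ell\bigl(\ell(T)-k\bigr),\]
where $T=(T_1,\dots,T_{s+1})$. Let $m=E+1$, and define $G$ by $t^G=T_{s+1}^{2m}$.

The denominator $1+t^{2E+2}(\ell(T)-k)^{2E+2}$ is at least~$1$. Its leading coefficient in $k$ is a power of $t$, and its leading coefficient in $t$ is a positive constant. Its degree in $t$ exceeds that of the corresponding numerator. So $r$ is regular and vanishes at $t=\infty$.

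\emph{Step 3: Bounds.}
For real $z$ we have $h_\ell(t,z)=O(t^{E-1}(1+z^{2E}))$ and $z^{2E}B(z)\le t^{-2E}$. It follows that
\begin{equation}\label{eq:psi}
0\le\psi_\ell(z)\le t^E+O(t^{E-1}),\qquad\text{and}\qquad \psi_\ell(z)=O(t^{-E-2}z^{-2})\ \text{ if }|z|\ge\tfrac12 .
\end{equation}
For $t\ge t_0$ the numbers $\ell(T)$ lie in $[t^3,t^G/8]$. They are at distance more than $1$ from each other, since their differences are nonconstant polynomials in $t$. So \eqref{eq:psi} gives $0\le r_k\le1/\nu+O(1/t)$ and $S\le1+O(1/t)$, which proves (1). For the values of $k$ in (2), we have $|\ell(T)-k|\ge(k+1)/2$, and (2) follows from \eqref{eq:psi} as well.

\emph{Step 4: Value of the sum.}
Let $\eps_\ell=\langle\ell(T)\rangle$. By \eqref{eq:psi}, the integers $k$ other than the nearest one to $\ell(T)$ contribute $O(t^{-E-2})$ in total to $\sum_k\psi_\ell(\ell(T)-k)$. Hence
\begin{equation}\label{eq:S}
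(\nu t^E-\tfrac14)S=\nu t^E-\sum_{\ell\in\Lambda}C_\ell+O(t^{-E}),\qquad
C_\ell=B(\eps_\ell)\,h_\ell(t,\eps_\ell)+(1-B(\eps_\ell))\,t^E .
\end{equation}
Each $C_\ell$ is a convex combination of $t^E$ and $h_\ell(t,\eps_\ell)=O(t^{E-1})$. In particular $C_\ell\ge h_\ell(t,\eps_\ell)$.

\emph{Step 5: $D$ is not solvable.}
If $|\eps_j|\le1/t$ for all $j$, then $\eps_\ell=\ell(\eps_1,\dots,\eps_{s+1})$ for all $\ell$. By \eqref{eq:waring} and Proposition~\ref{pro:code},
\[\sum_\ell C_\ell\ge\Phi(t,z(t))\ge\tfrac12.\]
Otherwise $B(\eps_j)<\frac12$ for some $j$, and the term $\ell=X_j$ gives $\sum_\ell C_\ell\ge t^E/2-O(t^{E-1})\ge\frac12$. In both cases the right side of \eqref{eq:S} is at most $\nu t^E-\frac38$. This gives (3) once $t_0\ge8\nu$.

\emph{Step 6: $D$ is solvable.}
Let $t\to\infty$ in $\mathcal T$. Then $t^G$ is an even integer and the $t^3\eps_j$ are bounded. Thus $\eps_\ell=\ell(\eps_1,\dots,\eps_{s+1})$ eventually, and $t^E(1-B(\eps_\ell))\to0$. Consequently $\sum_\ell C_\ell=\Phi(t,z(t))+o(1)\to0$. The nearest integer to $\ell(T)$ is even, so \eqref{eq:S} also holds with $\sum_k(-1)^kr_k$ in place of $S$. Its right side eventually exceeds $\nu t^E-\frac18$, which gives (4).
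\end{proof}

\begin{remark}
It is therefore undecidable whether a convergent series $\sum_{k\ge0}r(k,x)$, with $r$ rational and non-negative, is at most $1$ for all $x\in[0,1]$.
\end{remark}

\section{Recurrences of Order Two}\label{sec:two}
We now build a recurrence that runs in three phases. It first contracts the positive quadrant, so that the initial conditions are almost forgotten. It then stops contracting while it computes the sum of Proposition~\ref{pro:sum}. Finally it contracts again, and only this last phase is visible in its asymptotic behavior.

\begin{theorem}\label{thm:two}
Let $\lambda\in\{1,2\}$. From $D$ one can compute $p,q\in\Z[n,x]$, strictly positive on $\N\times[0,1]$, such that the recurrence
\begin{equation}\label{eq:two}
q(n,x)\,u_{n+2}=\bigl(p(n,x)-q(n,x)\bigr)u_{n+1}+p(n,x)\,u_n
\end{equation}
has the following properties, in which $U_0$ ranges over $\R_{\ge0}^2\setminus\{0\}$.
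\begin{enumerate}
\item For every $x\in[0,1]$, it is of Poincar\'e type with eigenvalues $\lambda$ and $-1$, it satisfies the gap condition, and every $U_0$ is generic. The leading coefficient of $q$ in $n$ has no zero in $(0,1]$.
\item If $D$ is not solvable, the solution is positive for every $x\in[0,1]$ and every $U_0$.
\item If $D$ is solvable, there are $x\in(0,1]$ and $N\in\N$ such that $u_N(x)<0$ for every $U_0$.
\end{enumerate}
In particular, the Parametric Positivity Problem is undecidable at order $2$.
\end{theorem}
\begin{proof}
\emph{Step 1: Construction.}
Take $r,m,G$ from Proposition~\ref{pro:sum}. Let $\kappa_n=1$ if $\lambda=2$, and $\kappa_n=8m/(n+8m)$ if $\lambda=1$. Define
\[w_n=\frac1{1+(n/t)^{3G}}+\frac n{n+t^{3G}},\qquad \gamma_n=1+\kappa_nw_n,\qquad
\beta_n=\gamma_n\,\frac{1+\gamma_{n+1}+r_{n+1}}{1+\gamma_n+r_n}.\]
These are regular functions of $(n,t)$. At $t=\infty$ we have $w_n=1$ and $r_n=0$. Since $\beta_n>0$ everywhere, we can write $\beta_n=p(n,x)/q(n,x)$ with $p$ and $q$ strictly positive and with the stated condition on the leading coefficient of $q$. Then \eqref{eq:two} becomes
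\[u_{n+2}+u_{n+1}=\beta_n(u_{n+1}+u_n).\]

\emph{Step 2: The solutions.}
Let $g_n=\gamma_0\cdots\gamma_{n-1}$. This sequence increases, with $g_0=1$. As $w_0=w_1=1$, we have $g_1=2$ and $g_2\ge3$. The sequence $v_n=g_n+g_{n+1}+g_nr_n$ satisfies $v_{n+1}=\beta_nv_n$.

Fix $t$ and multiply the solution by a positive constant so that $u_0+u_1=v_0=3+r_0$. Then $u_n+u_{n+1}=v_n$ for all $n$, and by induction
\begin{equation}\label{eq:sol}
u_n=g_n+(-1)^n\Bigl(c-\sum_{k<n}(-1)^kg_kr_k\Bigr),\qquad c=u_0-1,\quad |c|\le\tfrac52 .
\end{equation}

\emph{Step 3: Behavior for fixed $t\le\infty$.}
The eigenvalues of $A(n,x)$ are $\beta_n$ and $-1$. As $n\to\infty$, we have $w_n=1+O(1/n)$. Also $\beta_n=\gamma_n(1+O(n^{-2}))$, because $1+\gamma_n+r_n$ is a rational function of $n$ with a finite nonzero limit. Thus
\[\beta_n=2+O(1/n)\quad(\lambda=2),\qquad \beta_n=1+\frac{8m}n+O(n^{-2})\quad(\lambda=1).\]
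In both cases $\beta_{n+1}-\beta_n=O(n^{-2})=o(\beta_n-1)$, which is the gap condition.

Moreover $g_n\to\infty$ and $\sum r_k<\infty$, so $\sum_{k<n}r_kg_k/g_n\to0$ by dominated convergence. By \eqref{eq:sol}, $u_n\sim g_n$, and the direction of $U_n$ tends to that of $(1,\lambda)^{\mathsf T}$. This proves (1).

\emph{Step 4: The first two phases.}
Let $t$ be finite. For $k\le t$ we have $w_k\ge\frac12$, so $\log\gamma_k\ge\kappa_k/4\ge2m/(k+8m)$. Summing over $k<t$ gives
\begin{equation}\label{eq:phase1}
g_n\ge\Bigl(\frac t{8m}\Bigr)^{2m},\qquad n\ge t.
\end{equation}
For $t^2\le k\le t^G$ we have $w_k\le2t^{-2G}$. The sum of $\log\gamma_k$ over this range is thus $O(t^{-G})$. As $G\ge2m$,
\begin{equation}\label{eq:phase2}
g_k/g_n=1+O(t^{-2m}),\qquad t^2\le k\le n\le t^G .
\end{equation}

\emph{Step 5: $D$ is not solvable.}
From \eqref{eq:sol},
\[\frac{u_n}{g_n}\ge1-\frac5{2g_n}-\sum_{k<n}r_k .\]
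At $t=\infty$ this is at least $\frac16$ for all $n\ge2$. For finite $t$ and $2\le n\le t^2$, it is at least $\frac16-O(t^{-2m})$, by Proposition~\ref{pro:sum}(2). For $n>t^2$, it is at least $t^{-m}-O(t^{-2m})$, by \eqref{eq:phase1} and Proposition~\ref{pro:sum}(3). Both bounds are strictly positive for $t\ge t_0$. This proves (2).

\emph{Step 6: $D$ is solvable.}
Take a large $t$ as in Proposition~\ref{pro:sum}(4), and let $N=t^G$, which is even. The $r_k$ with $k<t^2$ or $k\ge N$ add up to $O(t^{-2m})$. Using \eqref{eq:sol}, \eqref{eq:phase1}, \eqref{eq:phase2} and $S\le2$, we get
\[\frac{u_N}{g_N}=1-\sum_{k\ge0}(-1)^kr_k+O(t^{-2m})\le-t^{-m}+O(t^{-2m})<0 .\]
The estimate is uniform in $U_0$, which proves (3).
\end{proof}

The algorithms of \cite{KP10,IS24b,Ibr25} are allowed to run forever on exceptional initial conditions. With a parameter, even a much weaker termination guarantee is impossible.

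\begin{corollary}\label{cor:generic}
Let $\lambda\in\{1,2\}$, and consider a procedure for the Parametric Positivity Problem that may fail to halt but never gives a wrong answer. There is a recurrence \eqref{eq:two} with property (1) such that, for every $U_0\in\Q_{\ge0}^2\setminus\{0\}$, the family is positive and the procedure does not halt.
\end{corollary}
\begin{proof}
Suppose not. Given $D$, run the procedure on the recurrence of Theorem~\ref{thm:two} for all these $U_0$ in parallel, and search for a zero of $D$ at the same time. If $D$ is solvable, a zero is found and no run answers ``positive''. If not, some run answers ``positive''. This decides whether $D$ is solvable.
\end{proof}

\begin{remark}
For $\lambda=2$, the only hypothesis of Proposition~\ref{pro:dec}(2) that fails is the one on the leading coefficient, and it fails at $x=0$ alone. The substitution $x=1/(1+\alpha^2)$ removes this point. So for a parameter $\alpha$ ranging over $\R$, the problem is undecidable even if all these hypotheses hold at every value of $\alpha$.
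\end{remark}

\section{Constant Coefficients and Simple Eigenvalues}\label{sec:const}
In a C-finite family, $A(n,x)$ does not depend on $n$, so uniformity of the convergence is not an issue. Here undecidability comes from a single value of $x$ with several dominant eigenvalues.

\begin{theorem}\label{thm:const}
There is an integer $d$ such that the Parametric Positivity Problem is undecidable for the C-finite families of order $d$, with $p_d=1$, that satisfy the following conditions.
\begin{enumerate}
\item For every $x\in[0,1]$, all eigenvalues are simple and nonzero.
\item For every $x\in(0,1]$, the only dominant eigenvalue is $1$, and $u_n(x)$ has a strictly positive limit. In particular, $U_0(x)$ is generic.
\end{enumerate}
\end{theorem}

We first construct a trigonometric polynomial in a continuous variable $\tau$, and then sample it. Let
\[\sigma=t^e\sin(\tau/t^e),\qquad \zeta_j=2T_j\sin(\tau T_j)/\sigma,\]
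\[f(\tau,t)=\sigma^{2\delta}\Phi(t,\zeta)+\bigl(\sigma^2-\tfrac{79}2\bigr)^2+T_{s+1}^8(1-\cos\tau)+\sum_{j=1}^{s+1}\bigl(1-\cos(\tau T_j)\bigr).\]
The first term is a form of degree $2\delta$ in $\sigma$ and the $\sin(\tau T_j)$, with coefficients in $\Z[t]$, so it is also defined when $\sigma=0$. All terms are non-negative. The constant $\frac{79}2$ is an approximation of $4\pi^2$.

\begin{proposition}\label{pro:trig}
If $D$ is not solvable, then $f(\tau,t)\ge1$ for $t\ge t_0$ and $0\le\tau\le t^e$. If $D$ is solvable, then $f(2\pi,t)<\frac1{100}$ for all large $t\in\mathcal T$.
\end{proposition}
\begin{proof}
Suppose that $f(\tau,t)<1$ with $0\le\tau\le t^e$. Then $\sigma\ge\tau/2\ge0$, and the second term gives $6.2<\sigma<6.4$. So $\tau<13$ and $\tau=\sigma+O(t^{-2e})$, whence $6<\tau<7$. The third term now gives $\tau=2\pi+O(T_{s+1}^{-4})$, and so $\sigma=2\pi+O(t^{-2e})$.

The first term gives $\Phi(t,\zeta)<\frac1{36}$. In particular $|\zeta_j|<t$ and $\sin(\tau T_j)=O(t/T_j)$. The last term gives $\cos(\tau T_j)>0$. Therefore $\tau T_j$ is congruent modulo $2\pi$ to an angle $\phi_j=O(t/T_j)$, and
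\[\phi_j=2\pi\eps_j+(\tau-2\pi)T_j=2\pi\eps_j+O(T_j^{-3}).\]
It follows that $\sigma\zeta_j=2T_j\sin\phi_j=2\pi z_j(t)+O(t^3/T_j^2)$. Thus $\|\zeta-z(t)\|=O(t^{3-2e})\le t^{-\delta}$, and $D$ is solvable by Proposition~\ref{pro:code}(1).

If $D$ is solvable, take $\tau=2\pi$ and let $t\to\infty$ in $\mathcal T$. Then $\sigma\to2\pi$, $\eps_j\to0$ and $\zeta\to(y,0)$. So $f(2\pi,t)\to(4\pi^2-\frac{79}2)^2<\frac1{100}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
\emph{Step 1: Frequencies.}
A product of an even number of sines is a rational combination of cosines. Hence
\[f(\tau,t)=c_0(t)+\sum_{i=1}^{L}c_i(t)\cos(\theta_i(t)\tau),\qquad c_i\in\Q[t],\quad\theta_i\in\Z[t,1/t].\]
The number of terms is bounded in terms of $s$ and $\delta$. Adding zero terms, we take $L$ independent of $D$. Choose an integer $\mu\ge e$ such that all $c_i$ and $\theta_i$ are $O(t^{\mu-1})$, and set
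\[h=t^{-3\mu-1},\qquad \rho=1-ht^{-\mu-1},\qquad m_i=2^{i-1},\qquad M=2^{L+2}.\]

\emph{Step 2: The sequence.}
To keep the eigenvalues apart, we attach the frequencies to roots of unity of different orders. Let $\phi_i=\arcsin(m_i\theta_ih)$. Define
\[a^{(i)}_{km_i}=\cos\bigl(k(\tfrac\pi2+\phi_i)\bigr),\qquad b_{kM/2}=(-1)^k,\qquad k\in\N,\]
and let $a_n^{(i)}$ and $b_n$ be zero at all other indices. Then
\[a^{(i)}_{n+2m_i}+2m_i\theta_ih\,a^{(i)}_{n+m_i}+a^{(i)}_n=0,\qquad b_{n+M/2}+b_n=0,\]
and all these terms lie in $\Q[1/t]$. Put $f_n=c_0+\sum_ic_ia_n^{(i)}$, which is $O(t^{\mu-1})$, and define $u_n\in\Q[1/t]$ by
\begin{equation}\label{eq:const}
t^\mu u_n=(1-\rho^n)(t^\mu+c_0)+\rho^n\bigl(f_n+t^\mu(1-b_n)\bigr)-\tfrac12 .
\end{equation}

\emph{Step 3: Eigenvalues.}
The right side of \eqref{eq:const} equals $t^\mu+c_0-\frac12+\rho^n\bigl(\sum_ic_ia^{(i)}_n-t^\mu b_n\bigr)$. So $(u_n)_n$ satisfies the recurrence with characteristic polynomial
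\[\chi(X)=(X-1)\bigl(X^{M/2}+\rho^{M/2}\bigr)\prod_{i=1}^L\bigl(X^{2m_i}+2m_i\theta_ih\rho^{m_i}X^{m_i}+\rho^{2m_i}\bigr).\]
This polynomial has coefficients in $\Q[1/t]$ and degree $d=M-1$. At $t=\infty$ it is $(X^M-1)/(X+1)$, which is square-free. Hence its discriminant has no zero for $t_0\le t\le\infty$. For finite $t$, the roots other than $1$ have modulus $\rho\in(0,1)$, and $t^\mu u_n\to t^\mu+c_0-\frac12>0$. Conditions (1) and (2) follow.

\emph{Step 4: Terms that are never negative.}
At $t=\infty$ we have $u_n=1-b_n\ge0$. Let $t$ be finite and put $\tau=nh$. Note that $\rho^n\le\exp(-\tau t^{-\mu-1})$.

If $M\nmid n$, then $1-b_n\ge1$ and $t^\mu u_n\ge t^\mu-O(t^{\mu-1})>0$. If $\tau\ge t^{\mu+1}$, then $\rho^n\le\frac12$ and $t^\mu u_n\ge t^\mu/2-O(t^{\mu-1})>0$.

There remain the $n$ with $M\mid n$ and $\tau\le t^{\mu+1}$. For these, $b_n=1$. Since $4m_i\mid n$,
\[a_n^{(i)}=\cos(n\phi_i/m_i)=\cos(\theta_i\tau)+O(\tau|\theta_i|^3h^2).\]
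By the choice of $h$, this gives
\begin{equation}\label{eq:sample}
t^\mu u_n=(1-\rho^n)(t^\mu+c_0)+\rho^nf(\tau,t)-\tfrac12+O(1/t).
\end{equation}
If moreover $\tau\ge t^e$, then $1-\rho^n\ge\frac12\tau t^{-\mu-1}$, so the first term is at least $t^{e-1}/4$. As $f\ge0$, again $u_n>0$.

\emph{Step 5: The remaining terms.}
Let $M\mid n$ and $\tau\le t^e$. If $D$ is not solvable, then $f(\tau,t)\ge1$ by Proposition~\ref{pro:trig}, and \eqref{eq:sample} is at least $\frac12-O(1/t)$. So the family is positive.

If $D$ is solvable, take $t\in\mathcal T$ large and a multiple $n$ of $M$ with $|\tau-2\pi|\le Mh$. As $\partial f/\partial\tau=O(t^{2\mu})$, we have $f(\tau,t)\le\frac1{100}+O(1/t)$. Also $1-\rho^n\le\tau t^{-\mu-1}$, so the first term of \eqref{eq:sample} is $O(1/t)$. Hence $u_n<0$.
\end{proof}

\section{Application to Tur\'an's Inequality}\label{sec:turan}
Given numbers $0<\omega_1\le\omega_2\le\cdots$, define polynomials in a variable $\xi$ by $P_0=1$, $P_1=\xi$ and
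\begin{equation}\label{eq:op}
(\omega_n+\omega_{n+1})\,\xi P_n=\omega_{n+1}P_{n+1}+\omega_nP_{n-1},\qquad n\ge1 .
\end{equation}
They are orthogonal with respect to a symmetric measure on $[-1,1]$, and $P_n(1)=1$. The choice $\omega_n=n$ gives the Legendre polynomials. We say that \emph{Tur\'an's inequality holds} if
\[\Delta_n=P_n^2-P_{n-1}P_{n+1}\ge0\qquad\text{for all $n\ge1$ and $\xi\in[-1,1]$.}\]

\begin{theorem}\label{thm:turan}
Consider the rational functions $\omega_n(x)\in\Q(n,x)$, defined for all integers $n\ge1$ and all $x\in[0,1]$, such that
\[0<\omega_1(x)<\omega_2(x)<\cdots,\qquad |\omega_n(x)-n|\le1,\qquad \omega_n(0)=n .\]
Given such a function, it is decidable whether Tur\'an's inequality holds at a given rational $x\in[0,1]$. It is undecidable whether it holds for all $x\in[0,1]$.
\end{theorem}

We first eliminate $\xi$. As in the criteria of \cite{Szw98,Kah26}, this is done by expressing $\Delta_n$ through the recurrence. Let
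\[d_n=\omega_{n+1}-\omega_n,\qquad \Omega_n=\omega_1+\dots+\omega_{n-1},\qquad H_n=\omega_n^2-d_n\Omega_n .\]

\begin{proposition}\label{pro:turan}
For the polynomials \eqref{eq:op}, Tur\'an's inequality holds if and only if $H_n\ge0$ for all $n\ge1$.
\end{proposition}
\begin{proof}
Set
\[a_n=\frac{d_n}{\omega_n+\omega_{n+1}}\in[0,1),\qquad b_n=1+\frac{2\Omega_n}{\omega_n},\qquad
f_n=1-a_nb_n=\frac{2H_n}{\omega_n(\omega_n+\omega_{n+1})}.\]
Direct substitution gives
\begin{equation}\label{eq:b}
(1+a_n)b_{n+1}=(1-a_n)b_n+2,\qquad 1-a_nb_{n+1}=\frac{1-a_n}{1+a_n}f_n .
\end{equation}
Let
\[Q_n=P_n^2-2\xi P_nP_{n-1}+P_{n-1}^2,\qquad Y_n=P_{n-1}^2-P_n^2,\qquad Z_n=b_nQ_n-Y_n.\]
Then $Q_n\ge0$ on $[-1,1]$ and $Z_1=0$. The recurrence reads $2\xi P_n=(1+a_n)P_{n+1}+(1-a_n)P_{n-1}$. Using it to remove $P_{n+1}$, or $P_{n-1}$, from $\Delta_n$ gives
\begin{equation}\label{eq:delta}
(1+a_n)\Delta_n=Q_n-a_nY_n=f_nQ_n+a_nZ_n,\qquad (1-a_n)\Delta_n=Q_{n+1}-a_nY_{n+1}.
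\end{equation}
With \eqref{eq:b}, these relations yield
\[Z_n=(1+a_n)b_n\Delta_n-f_nY_n,\qquad \frac{1+a_n}{1-a_n}Z_{n+1}=\bigl((1-a_n)b_n+2\bigr)\Delta_n-f_nY_{n+1}.\]
Since $2\Delta_n+Y_n-Y_{n+1}=(P_{n+1}-P_{n-1})^2$, subtraction gives
\begin{equation}\label{eq:Z}
\frac{1+a_n}{1-a_n}Z_{n+1}=Z_n+f_n(P_{n+1}-P_{n-1})^2 .
\end{equation}

If all $f_n\ge0$, then all $Z_n\ge0$ by \eqref{eq:Z}, and $\Delta_n\ge0$ on $[-1,1]$ by \eqref{eq:delta}. For the converse, \eqref{eq:Z} shows that every $Z_n$ is divisible by $(1-\xi)^2$, whereas $Q_n\sim2(1-\xi)$ as $\xi\to1$. So if $f_n<0$, then \eqref{eq:delta} gives $\Delta_n<0$ just to the left of $\xi=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
Fix a rational $x$. Then $a_n$ is a non-negative rational function of $n$ that tends to $0$, so it is non-increasing from a computable index $n_0$ on. For $n\ge n_0$ we have $f_{n+1}\ge1-a_nb_{n+1}$, so $f_n\ge0$ implies $f_{n+1}\ge0$ by \eqref{eq:b}. It suffices to check $H_n\ge0$ for $n\le n_0$.

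For the second statement, take $r,m,G$ from Proposition~\ref{pro:sum} and set
\[\omega_n=n+r_n-\eta_n,\qquad \eta_n=\frac n{n+2}\cdot\frac1{1+t^{3G}(n-t^G)^2}.\]
This function is regular and satisfies $|\omega_n-n|<1$. It equals $n$ at $t=\infty$, where $H_n=n(n+1)/2>0$.

Let $t$ be finite and let $N$ be the nearest integer to $t^G$. We have $1/N=O(t^{-2m})$ and
\[0\le\eta_N\le\frac N{N+2},\qquad \sum_{n\ne N}\eta_n=O(N^{-3}),\qquad r_n=O(t^{-2m}N^{-2})\ \text{ for }|n-N|\le1 .\]

The sequence $(\omega_n)_n$ increases. Indeed, $d_n\ge1-r_n-\eta_{n+1}$. This is at least $\frac12-O(N^{-3})$ for $n\ne N-1$, and at least $\frac2{N+2}-O(N^{-2})$ for $n=N-1$.

For $n\ne N$ we have $\omega_n\ge n-O(N^{-3})$ and $d_n\le\frac32+O(N^{-3})$. Also $\Omega_n\le n^2/2$, because $\omega_k\le k+\frac12$. Hence $H_n>0$, and only the sign of $H_N$ remains to be found.

By Proposition~\ref{pro:sum}(2), $\Omega_N=N(N-1)/2+S+O(t^{-2m})$. Up to errors $O(t^{-2m}N^{-2})$, we have $\omega_N=N-\eta_N$ and $d_N=1+\eta_N$. Therefore
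\[\frac{H_N}{d_N}=\left[\frac{(N-\eta_N)^2}{1+\eta_N}-\frac{N(N-1)}2\right]-S+O(t^{-2m}).\]
The bracket is a decreasing function of $\eta_N$, and at $\eta_N=N/(N+2)$ its value is $N/(N+2)$. So
\[H_N/d_N\ge1-S+O(t^{-2m}),\]
with equality when $t^G$ is an integer. If $D$ is not solvable, Proposition~\ref{pro:sum}(3) gives $H_N>0$ for all $t\ge t_0$. If $D$ is solvable, Proposition~\ref{pro:sum}(4) gives a value of $t$ with $H_N<0$. By Proposition~\ref{pro:turan}, Tur\'an's inequality holds for all $x$ exactly when $D$ is not solvable.
\end{proof}

\section{Conclusion}
The cone method extends to a compact interval of parameters when the dominant eigenvalue stays unique and simple, the initial conditions stay generic, and the leading coefficient does not degenerate. Theorems~\ref{thm:two} and~\ref{thm:const} show that a failure of these conditions at a single point can make positivity undecidable. By Corollary~\ref{cor:generic}, any notion of certificate that can be checked by an algorithm, whether based on cones or on the induction of Gerhold and Kauers, misses some positive family of order~2.

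A termination theorem for families therefore needs further hypotheses, such as bounds on the degrees or control of the way the eigenvalues meet. Our constructions say nothing about small degrees. They also leave open the least order at which the problem is undecidable when $A(n,x)$ converges uniformly in $x$.

\end{document}
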